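# ASYMPTOTICALLY EXACT BANDWIDTH SELECTION FOR NONPARAMETRIC NONSTATIONARY REGRESSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandi, Corradi and Wilhelm select bandwidths for nonstationary kernel regressions by minimizing local moments of residuals, and obtain the optimal order up to a logarithm. We average the residuals over a window whose width is a specific, kernel-dependent multiple of the bandwidth. For each $1\le r\le\infty$, the $L^r$ norm of this moment is then asymptotically equivalent to the realized $L^r$ estimation error, uniformly over a range of bandwidths containing the optimal ones. The regressor is scalar. It may be a regenerative Harris chain with martingale difference errors or, under density conditions, an endogenous Markov or integrated process. The errors need four moments, and the leading bias must not vanish. For twice continuously differentiable functions, the selected local bandwidth has the optimal rate and constant, and the selected uniform bandwidth attains the smallest sup-norm error in the range up to a factor $1+o(1)$. For the latter, a Lipschitz first derivative suffices away from the endpoints. In a random walk model, no selection rule has this property under any weaker modulus of continuity.

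*AMS 2000 subject classifications:* Primary 62G08, 62M10; secondary 62M05.

*Keywords and phrases:* Bandwidth Selection, Residual Moments, Recurrence, Nonparametric Cointegration, Gaussian Approximation.

## 1. Introduction

When a regressor is nonstationary, the number of observations near a given point is random and grows at a rate that is usually unknown. Limit theory for kernel estimators is nevertheless available, both for null recurrent Markov chains (Karlsen and Tjøstheim (2001), Karlsen, Myklebust and Tjøstheim (2007)) and for integrated processes (Wang and Phillips (2009a,b)). The choice of the bandwidth is less well understood.

Bandi, Corradi and Wilhelm (2011), henceforth BCW, minimize local sample moments of the residuals. Let $\gamma(n)$ be the growth rate of the occupation density. Their Theorem 7 places the point-wise bandwidth between the orders $\gamma(n)^{-1/5}$ and $(\log n/\gamma(n))^{1/5}$. Their Theorem 8 gives the order, but not the constant, of the uniform bandwidth.

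Later work by Bandi, Corradi and Wilhelm (2016) shows that cross-validation is optimal for β-recurrent chains with respect to the average squared error. Delattre and Gaïffas (2011) study Lepski's point-wise rule under martingale errors and unknown smoothness, with a logarithmic loss. Wang and Phillips (2023) characterize the optimal, random, bandwidth for exogenous stochastic trends. Duffy (2017) obtains uniform rates, allowing data-dependent bandwidths, under endogeneity. None of these papers gives a rule that is optimal down to the constant in the sup-norm, or at a point with an endogenous regressor.

For independent data, exact optimality under squared error is classical, globally (Härdle and Marron (1985)) and locally (Vieu (1991)). For other losses, one can estimate the terms of an asymptotic error formula; see Hall and Wand (1988) for $L^1$, and Stute (1982) and Deheuvels and Mason (2004) for the sup-norm. The rules of Goldenshluger and Lepski (2011) adapt to unknown smoothness at the price of a constant factor.

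This paper makes three contributions. First, we approximate local sums of the errors by Gaussian white noise, for each type of model considered by BCW. The approximation needs no index of recurrence and allows endogeneity.

Second, we calibrate the residual moment of BCW. A local average of residuals has the same leading bias as the estimator. For a suitable width of the averaging window, it also has the same variance. Its norm then reproduces the unobserved error. Minimizing it removes the logarithmic gap from the point-wise result of BCW and gives the optimal constant in both the point-wise and the uniform problem. No pilot bandwidth, variance estimate or derivative estimate is used. The idea is related to the double kernel method of Devroye (1989), which uses a difference of two estimators as a proxy for the error, and to the residual squares criterion of Fan and Gijbels (1995), which also involves a kernel-dependent constant.

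Third, we find the smoothness that exact sup-norm optimality requires: the threshold is a Lipschitz first derivative. We are not aware of such a result even for independent data.

Sections 2 and 3 contain the Gaussian approximation for autoregressions and for cointegrating regressions. Section 4 treats bandwidth selection and Section 5 its limits. The proofs are in Appendix A.

## 2. Nonstationary Autoregression

We observe real pairs $(X_t,Y_t)$, $t=1,\dots,n$, with

$$Y_t=f(X_t)+u_t. \tag{1}$$

In an autoregression, $Y_t=X_{t+1}$ gives the conditional mean and $Y_t=X_{t+1}^2$ gives the conditional second moment. The function $f$ is estimated on a nondegenerate compact interval $\mathcal D$ lying in the interior of a compact interval $I$. With $0/0=0$, put

$$L_n=\sum_{t\le n}1\{X_t\in I\},\qquad \hat f_h(x)=\frac{\sum_{t\le n}K((X_t-x)/h)Y_t}{\sum_{t\le n}K((X_t-x)/h)} .$$

Each model below specifies a probability density $p$ on $I$ and a variance function $\sigma^2$.

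**Assumption 1.** (i) $K$ is a symmetric probability density of bounded variation that vanishes outside $[-1,1]$. We write $K_2=\int K^2$ and $\mu_2=\int v^2K(v)\,dv$.

(ii) On $I$, $p$ is positive and continuously differentiable, $\sigma$ is positive and Lipschitz, and $f$ has a Lipschitz derivative.

Call a Markov chain *regenerative* if it is Harris recurrent and $P(z,\cdot)\ge\varrho(z)\nu_0(\cdot)$, where $\nu_0$ is a probability measure and $\varrho\ge0$ has positive integral under the invariant measure. This one-step minorization is the standing convention in Karlsen, Myklebust and Tjøstheim (2007).

**Assumption 2.** (i) $X_t$ is a regenerative chain, and $I$ is a small set of positive invariant measure. The invariant measure, restricted to $I$ and normalized, has density $p$.

(ii) For some filtration $(\mathcal G_t)$, $X_t$ and $u_{t-1}$ are $\mathcal G_t$-measurable. On $\{X_t\in I\}$,

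$$E[u_t|\mathcal G_t]=0,\qquad E[u_t^2|\mathcal G_t]=\sigma^2(X_t),\qquad E[u_t^4|\mathcal G_t]\le C.$$

The chain need not be β-recurrent, and $L_n$ may diverge arbitrarily slowly.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $0<\kappa\le1/20$. For every integer $\ell\ge2$ there is a Brownian motion $W$, on an extension of the probability space, such that the following holds with probability at least $1-C\ell^{-2\kappa}$. For all intervals $A\subset I$ and all $n$ with $\ell\le L_n\le\ell+\ell^{1-\kappa}$,*

$$\Big|\sum_{t\le n}1\{X_t\in A\}-L_n\int_Ap\Big|\le\ell^{1/2+\kappa/4}, \tag{2}$$

$$\Big|\sum_{t\le n}u_t1\{X_t\in A\}-\sqrt\ell\int_A\sigma\sqrt p\,dW\Big|\le\ell^{\kappa/4}\Big(\ell^{1/3+\kappa}+\ell^{-\kappa/2}\sqrt{\ell|A|}+|A|\sqrt\ell\Big). \tag{3}$$

## 3. Cointegrating Regression

We now let $u_t$ be serially dependent and correlated with $X_t$. The first model is Markovian.

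**Assumption 3.** (i) $Z_t=(X_t,\epsilon_t)$ is a regenerative chain, and $\{X\in I\}$ is a small set of positive invariant measure. The error $u_t=u(Z_t)$ is bounded on that set.

(ii) Under the invariant measure, restricted to that set and normalized, $X$ has density $p$, $E[u|X]=0$ and $E[u^2|X]=\sigma^2(X)$.

(iii) The value of $X$ at the next visit to $I$ has a density that is bounded uniformly in the starting point.

The smallness requirement for the joint chain and part (iii) are additional to the corresponding assumption of BCW.

The second model has an integrated, or fractionally integrated, regressor. Here $p=1/|I|$.

**Assumption 4.** (i) The variables $\zeta_t$, $t\in\mathbb Z$, are iid. The innovation $\eta_t=\eta(\zeta_t)$ has mean zero, variance one and an integrable characteristic function.

(ii) $X_t=X_t^0+\sum_{j=0}^{t-1}\alpha_j\eta_{t-j}$, where $X_t^0$ is a function of $(\zeta_s)_{s\le0}$. Moreover $\alpha_0\ne0$ and $\alpha_j\sim\alpha j^{H-1/2}$, with $\alpha\neq0$ and $1/2\le H<1$.

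(iii) $u_t=u(X_t,e_t)$, where $e_t=(\zeta_t,\dots,\zeta_{t-m+1})$ for a fixed $m$. For $y\in I$, $Eu(y,e_t)=0$ and $Eu(y,e_t)^2=\sigma^2(y)$. Also $E\sup_{y\in I}u(y,e_t)^4<\infty$.

(iv) $n^{1-H}/L_n=O_p(1)$.

Suppose that $X_0=0$ and $X_t-X_{t-1}=\sum_k\phi_k\eta_{t-k}$, with $\sum|\phi_k|<\infty$, $\sum\phi_k\ne0$ and $\phi_0\neq0$. Then (ii) holds with $H=1/2$. Part (iv) holds because $L_n/\sqrt n$ converges in law to a positive multiple of Brownian local time (Wang and Phillips (2009a)). We need neither the Cramér-type condition of BCW nor their rate conditions on endogeneity.

**Theorem 2.** *Let Assumption 1 hold.*

*(a) Under Assumption 3, the conclusion of Theorem 1 holds.*

*(b) Under Assumption 4, it holds with $n$ further restricted by $n^{1-H}\le\ell\log\ell$.*

## 4. Exact Bandwidth Selection

Throughout this section, Assumption 1 holds together with one of Assumptions 2, 3 and 4. Limits are almost sure under Assumption 2 or 3, and in probability under Assumption 4.

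Define the residual moment

$$\hat m_h(x)=\frac{\sum_{t\le n}(\hat f_h(X_t)-Y_t)\,1\{|X_t-x|\le ch\}}{\sum_{t\le n}1\{|X_t-x|\le ch\}} .$$

Let $w$ be the uniform density on $[-c,c]$. We choose $c$ to solve

$$\int(K*w-w)^2=\int K^2. \tag{4}$$

A solution exists, since the left side is continuous in $c$, diverges as $c\to0$ and vanishes as $c\to\infty$. For the uniform kernel one can take $c=2\sqrt3-3$, and for the Epanechnikov kernel $c\approx0.351$.

Fix $a\in(1/5,1/3)$ and a function $\varsigma(\ell)\ge\ell^{-1/7}$ that decreases to zero, however slowly. The search range is

$$\mathcal H_n=[L_n^{-a},\varsigma(L_n)].$$

A *minimizer* will mean any point of $\mathcal H_n$ at which a criterion is at most $1+1/L_n$ times its infimum.

Write $\|g\|_{r,D}=(|D|^{-1}\int_D|g|^r)^{1/r}$ and $\|g\|_{\infty,D}=\sup_D|g|$. Put

$$B=\mu_2\Big(\frac{f''}2+\frac{f'p'}p\Big),\qquad s=\Big(\frac{K_2\sigma^2}p\Big)^{1/2}.$$

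With the expectation taken over a standard normal $N$ only, define

$$\Psi_{r,D}(h)=\Big(\frac1{|D|}\int_DE\Big|h^2B(y)+\frac{s(y)N}{\sqrt{L_nh}}\Big|^rdy\Big)^{1/r},\qquad r<\infty,$$

$$\Psi_{\infty,D}(h)=\operatorname*{ess\,sup}_{y\in D}\Big(h^2|B(y)|+s(y)\sqrt{\frac{2\log(1/h)}{L_nh}}\Big).$$

**Theorem 3.** *Fix $r\in[1,\infty]$.*

*(a) Suppose that $f''$ is continuous on $I$, and let $\varepsilon>0$. Then*

$$\frac{\|\hat m_h\|_{r,D}}{\Psi_{r,D}(h)}\to1\qquad\text{and}\qquad\frac{\|\hat f_h-f\|_{r,D}}{\Psi_{r,D}(h)}\to1, \tag{5}$$

*uniformly over $h\in\mathcal H_n$ and over intervals $D\subset\mathcal D$ with $|D|\ge1/\log L_n$ and $\|B\|_{r,D}\ge\varepsilon$.*

*(b) Suppose only that $f''$ has a version continuous at the two endpoints of $\mathcal D$, and that $B$ is not almost everywhere zero on $\mathcal D$. Then (5) holds for $D=\mathcal D$, uniformly over $h\in\mathcal H_n$.*

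We begin with the point-wise rule. Let $\hat h_n(x)$ minimize $\|\hat m_h\|_{2,D_n(x)}$, where

$$D_n(x)=\mathcal D\cap[x-1/\log L_n,\;x+1/\log L_n].$$

The benchmark is the bandwidth that minimizes the asymptotic mean squared error $h^4B(x)^2+s(x)^2/(L_nh)$, namely

$$h_n^*(x)=\Big(\frac{K_2\sigma^2(x)}{4B(x)^2\,p(x)L_n}\Big)^{1/5}.$$

**Theorem 4.** *If $f''$ is continuous on $I$, then for every $\varepsilon>0$,*

$$\sup_{x\in\mathcal D:\,|B(x)|\ge\varepsilon}\Big|\frac{\hat h_n(x)}{h_n^*(x)}-1\Big|\to0 .$$

For the uniform rule, let $\hat h_{n,r}$ minimize $\|\hat m_h\|_{r,\mathcal D}$.

**Theorem 5.** *Under the conditions of Theorem 3(b), for each $r\in[1,\infty]$,*

$$\frac{\|\hat f_{\hat h_{n,r}}-f\|_{r,\mathcal D}}{\inf_{h\in\mathcal H_n}\|\hat f_h-f\|_{r,\mathcal D}}\to1 .$$

*Moreover, $\hat h_{n,\infty}(L_n/\log L_n)^{1/5}$ converges to the unique minimizer of*

$$\theta\mapsto\operatorname*{ess\,sup}_{\mathcal D}\big(\theta^2|B|+s\sqrt{2/(5\theta)}\big).$$

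**Remark 1.** Theorems 4 and 5 sharpen Theorems 7 and 8 of BCW, for a modified criterion. We calibrate the window, leave the residuals unstandardized, and search over a smaller range. The local rule also uses a shrinking neighborhood of $x$, because at a single point bias and noise can cancel. The bandwidth for the second moment is selected separately, with $Y_t^2$ in place of $Y_t$. The assumptions must then hold for $Y_t^2$, which calls for eight moments.

**Remark 2.** For a general $c$, the same proof gives $\hat h_n(x)/h_n^*(x)\to(\int(K*w-w)^2/K_2)^{1/5}$. With the uniform kernel and the window $c=1$ of BCW, this limit is $6^{-1/5}\approx0.70$. Thus (4) is necessary for exactness.

**Remark 3.** By (5), the minimized criterion estimates the realized error, bias included. At $h=\hat h_{n,\infty}$, the band $\hat f_h\pm(1+\varepsilon)\|\hat m_h\|_{\infty,\mathcal D}$ covers $f$ on $\mathcal D$ with probability tending to one. With $1-\varepsilon$, the probability tends to zero. This holds for each fixed $f$ as in Theorem 5, without undersmoothing.

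## 5. The Smoothness Threshold

Theorem 5 requires $f'$ to be Lipschitz. We now show that no rule can work under a weaker modulus.

Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\omega(v)/v\to\infty$ as $v\downarrow0$. Consider the smooth functions on $I$ that equal $y^2$ outside the middle third of $\mathcal D$. Let $\mathcal S_\omega$ be their closure in the norm

$$\|f\|_\omega=\sup|f|+\sup|f'|+\sup_{y\ne y'}\frac{|f'(y)-f'(y')|}{\omega(|y-y'|)} .$$

Set $f=0$ outside $I$. When $p$ is constant, these functions meet the endpoint and nondegeneracy conditions of Theorem 5.

**Theorem 6.** *Let $X_t$ be a standard Gaussian random walk, let the $u_t$ be iid standard normal and independent of it, and let $K$ satisfy Assumption 1(i). There is $\pi_0>0$ with the following property. For every sequence of data-driven bandwidths $\tilde h_n\in\mathcal H_n$, there is a dense $G_\delta$ set of $f\in\mathcal S_\omega$ for which*

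$$\limsup_{n\to\infty}P_f\Big(\|\hat f_{\tilde h_n}-f\|_{\infty,\mathcal D}>1.04\inf_{h\in\mathcal H_n}\|\hat f_h-f\|_{\infty,\mathcal D}\Big)\ge\pi_0 .$$

## APPENDIX A: PROOFS

Constants $C$ do not depend on $\ell$, $n$ or $h$, and $\ell$ is taken large. We write $U\prec V$ if, for all $\varepsilon,M>0$,

$$P(|U|>\ell^\varepsilon V)\le C_{\varepsilon,M}\ell^{-M},$$

uniformly over the functions or intervals involved. Polynomially many such bounds can be imposed at once. An event is *negligible* if its probability is $O(\ell^{-M})$ for every $M$.

We first put the three models in a common notation.

Under Assumption 2, set $Z_t=X_t$. Under Assumption 2 or 3, let $\Pi$ be the normalized invariant measure on $\{X\in I\}$. Delete the dates with $X_t\notin I$ and renumber the others, so that $L_n=n$, and put $\bar n=2\ell$. Under Assumption 2, $\mathcal F_t$ is $\mathcal G$ stopped at the $(t+1)$th visit to $I$. Under Assumption 3, it is the history of the chain up to the $t$th visit.

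Under Assumption 4, set $Z_t=(X_t,e_t)$ and $\Pi g=|I|^{-1}\int_IEg(y,e_t)\,dy$. Put $\mathcal F_t=\sigma(\zeta_s,s\le t)$ and $\bar n=\lfloor(\ell\log\ell)^{1/(1-H)}\rfloor$.

In all cases $E_t=E[\,\cdot\,|\mathcal F_t]$, and $\max_n$ runs over $n\le\bar n$ with $L_n\le2\ell$.

Let $\tau=\ell^{3/10}$, and let $\bar u_t$ be $u_t1\{|u_t|\le\tau\}$ minus its mean. The mean is conditional on $\mathcal F_{t-1}$ under Assumption 2, and is taken over $e_t$ at a fixed value of the regressor under Assumption 4. Under Assumption 3, $\bar u_t=u_t$. In each case the subtracted mean is $O(\tau^{-3})$ and the variance changes by $O(\tau^{-2})$. Put $g_t(A)=\bar u_t1\{X_t\in A\}$.

**Lemma 1.** *For bounded $g$ vanishing outside $\{X\in I\}$, and for intervals $A\subset I$,*

$$\max_n\Big|\sum_{t\le n}g(Z_t)-L_n\Pi g\Big|\prec\|g\|_\infty+(\ell\,\Pi g^2)^{1/2}, \tag{6}$$

$$\max_n\Big|\sum_{t\le n}E_{t-1}g_t(A)^2-L_n\int_A\sigma^2p\Big|\prec\ell^{3/5}, \tag{7}$$

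$$\max_n\Big|\sum_{t\le n}E_{t-1}g_t(A)\Big|\prec|A|\ell^{1/2}. \tag{8}$$

*In addition,*

$$(E_{t-1}g_t(A))^2\le C|A|\,E_{t-1}g_t(A)^2,\qquad E\sum_{t\le\bar n}(1+u_t^4)1\{X_t\in I\}\le C\ell\log\ell. \tag{9}$$

**Proof.** In (6), we may subtract $(\Pi g)1\{X\in I\}$ from $g$ and assume $\Pi g=0$.

*The Markov models.* Splitting the chain (Nummelin (1984)) gives an initial block followed by iid blocks, whose mean occupation measure is invariant. From any point of a small set, regeneration occurs within a fixed number of steps with probability bounded below. Hence the number $\nu$ of visits to $I$ in a block has a geometric tail, for the initial block as well.

Outside a negligible event, $C\ell$ blocks contain $2\ell$ visits. The initial and incomplete blocks contribute $\prec\|g\|_\infty$. The sum $\Gamma$ of $g$ over a complete block is centered and satisfies $|\Gamma|\le\nu\|g\|_\infty$. Using $\Gamma^2\le\nu\sum g^2$ and separating the event $\{\nu>\log^2\ell\}$, we get

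$$E\Gamma^2\le C(\log\ell)^2\,\Pi g^2+C\ell^{-1}\|g\|_\infty^2 .$$

By the inequalities of Doob and Rosenthal, for every $q\ge2$ the largest partial sum of $C\ell$ blocks has $q$th absolute moment at most $C_q\{(\ell E\Gamma^2)^{q/2}+\ell\|g\|_\infty^q\}$. Taking $q$ large proves (6).

Under Assumption 2, $E_{t-1}g_t(A)=0$, and (7) follows from (6) with $g=\sigma^21_A$.

Under Assumption 3, let $P_I$ be the transition kernel between visits, so that $\Pi P_I=\Pi$. Let $g=u1_A$. By Assumption 3(iii), $\|P_Ig\|_\infty+\|P_Ig^2\|_\infty\le C|A|$. Applying (6) to $P_Ig$ and $P_Ig^2$ gives (8) and (7). The first part of (9) is the Cauchy–Schwarz inequality. The second part is immediate in both models.

*The integrated model.* Let $s\ge0$ and $d=t-s\ge d_0$, where $d_0>2m$ is a large constant. Write $X_t=R+S+\lambda(e_t)$, where $R$ is $\mathcal F_s$-measurable,

$$S=\sum_{j=m}^{d-1}\alpha_j\eta_{t-j},\qquad\lambda(e_t)=\sum_{j<m}\alpha_j\eta_{t-j}.$$

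The variables $S$ and $e_t$ and the σ-field $\mathcal F_s$ are independent.

For $d/2\le j<d$ we have $|\alpha_j|\asymp d^{H-1/2}$. Therefore, for a small $v_0>0$, the characteristic function of $S$ is bounded in modulus by $\exp(-v^2d^{2H}/C)$ when $|v|d^{H-1/2}\le v_0$. Elsewhere these factors are bounded away from one in modulus, and one of them is integrable, so the integral of the modulus there is $O(e^{-d/C})$. By Fourier inversion, the density $q_d$ of $S$ satisfies

$$q_d\le Cd^{-H},\qquad|q_d(y)-q_d(y')|\le C(1+|y-y'|)d^{-2H}.$$

Now $E_sg(Z_t)=\int_IE[g(y,e_t)q_d(y-R-\lambda(e_t))]\,dy$, with $R$ held fixed. When $\Pi g=0$, we may subtract $q_d(-R)$ from the density in this formula. Put $\|g\|_*=\Pi(|g|(1+|\lambda|))$. Since $2H\ge1$,

$$E_s|g(Z_t)|\le Cd^{-H}\Pi|g|,\qquad\text{and}\qquad|E_sg(Z_t)|\le Cd^{-1}\|g\|_*\ \text{ if }\Pi g=0. \tag{10}$$

The first bound gives the second part of (9). The first part of (9) holds because $X_t$ has a bounded density given $\mathcal F_{t-1}$.

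We use the John–Nirenberg inequality (Garsia (1973)): a martingale $(N_i)_{i\le k}$ with $E_i(N_k-N_{i-1})^2\le v^2$ for all $i$ satisfies $P(|N_k-N_0|>zv)\le Ce^{-z/C}$. It has the following consequence for adapted variables $V_t$:

$$|V_t|\le v\ \text{ and }\ E_i\Big(\sum_{i<t\le k}V_t\Big)^2\le v^2\ \text{ for all }i<k\le\bar n\quad\Longrightarrow\quad\max_n\Big|\sum_{t\le n}V_t\Big|\prec v. \tag{11}$$

Indeed, $N_i=E_i\sum_{t\le k}V_t$ is within $v$ of $\sum_{t\le i}V_t$, so the inequality applies with $3v$. A union bound over $k$ gives (11).

Take $V_t=g(Z_t)$ with $\Pi g=0$. The first $d_0$ terms after date $i$ contribute at most $C\|g\|_\infty$. For later dates $s\le t$, (10) gives

$$|E_iV_sV_t|\le C(s-i)^{-H}\times\begin{cases}\Pi g^2,&t-s<d_0,\\ (t-s)^{-1}\|g\|_*^2,&t-s\ge d_0.\end{cases}$$

Since $\|g\|_*^2\le C\Pi g^2$, the sum of these terms is at most $C\ell(\log\ell)^2\Pi g^2$. Thus (11) yields (6).

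For (8), take $V_t=E_{t-1}g_t(A)$ and $g=\bar u1_A$. Here $\Pi g=0$, $|V_t|\le C\tau|A|$ and $\|g\|_*+\Pi g^2\le C|A|$. The same calculation applies, and (9) supplies an extra factor $|A|$ when $t-s<d_0$. Hence (11) holds with $v=C|A|\ell^{1/2}\log\ell$.

For (7), apply (6) to $\bar u^21_A$. Then apply (11) to the martingale differences $g_t(A)^2-E_{t-1}g_t(A)^2$, for which (10) allows $v^2=C(\tau^4+\ell\log\ell)$. Q.E.D.

The next lemma is a form of the coupling of Yurinskii (1978). For martingale versions, including the device of completing the variance, see Cattaneo, Masini and Underwood (2022).

**Lemma 2.** *Let $\xi_1,\dots,\xi_k$ be vector martingale differences. Suppose that $V_t=\sum_{j\le t}E_{j-1}\xi_j\xi_j'$ satisfies $V_k\preceq\Sigma$ for a nonrandom matrix $\Sigma$. Let $N_1,N_2$ be standard Gaussian vectors, independent of each other and of the filtration. For $\delta>0$, the law of*

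$$\sum_t\xi_t+(\Sigma-V_k)^{1/2}N_1+\delta N_2$$

*is within $C\delta^{-3}\sum_tE|\xi_t|^3$ of $N(0,\Sigma+\delta^2\mathrm{Id})$ in total variation. Here $|\cdot|$ is the Euclidean norm and $C$ is absolute.*

**Proof.** Fix a Borel set, and let $\Phi_t(v)$ be its probability under $N(v,\Sigma-V_t+\delta^2\mathrm{Id})$. This function is $\mathcal F_{t-1}$-measurable, and its third derivatives along unit vectors are bounded by $C\delta^{-3}$.

Let $M_t=\sum_{j\le t}\xi_j$, and let $\tilde\xi_t$ be conditionally $N(0,V_t-V_{t-1})$. Then $\Phi_{t-1}(M_{t-1})=E_{t-1}\Phi_t(M_{t-1}+\tilde\xi_t)$. The first two conditional moments of $\xi_t$ and $\tilde\xi_t$ agree, and $E|\tilde\xi_t|^3\le CE|\xi_t|^3$. Taylor's formula gives

$$|E\Phi_t(M_t)-E\Phi_{t-1}(M_{t-1})|\le C\delta^{-3}E|\xi_t|^3 .$$

Sum over $t$. Q.E.D.

**Proof of Theorems 1 and 2.** Every subinterval of $I$ is a disjoint union of $O(\log\ell)$ dyadic subintervals of $I$ of length at least $1/\ell$, and at most two end pieces. Each end piece lies in a dyadic interval of length $O(1/\ell)$. By (6), such an interval contains $\prec1$ observations. Applying (6) to the other pieces proves (2).

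By (9), the probability that $X_t\in I$ and $|u_t|>\tau$ for some $t\le\bar n$ is $O(\ell^{-1/5}\log\ell)$. Outside this event, replacing $u_t$ by $\bar u_t$ changes the sum in (3) by $O(\ell\tau^{-3})=O(\ell^{1/10})$. The end pieces contribute $\prec\tau$ to the sum and $\prec1$ to the Gaussian term. By (8), it remains to approximate

$$M_n(A)=\sum_{t\le n}\big(g_t(A)-E_{t-1}g_t(A)\big)$$

for dyadic $A$.

Let $T$ be the smaller of $\bar n$ and the date of the $\ell$th visit to $I$. There is nothing to prove on $\{L_T<\ell\}$.

Freedman's (1975) inequality concerns a martingale with jumps bounded by $b$. The probability that it ever exceeds $z$ while its predictable variation is at most $v$ is at most $\exp\{-z^2/(2v+2bz)\}$. Together with (7), it gives, uniformly over the $n$ in the statement,

$$M_n(A)\prec\sqrt{\ell|A|}+\tau,\qquad M_n(A)-M_T(A)\prec\ell^{-\kappa/2}\sqrt{\ell|A|}+\tau. \tag{12}$$

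If $|A|<\ell^{-1/3}$, both $M_n(A)$ and the Gaussian term are $\prec\ell^{1/3}$. So we need only couple the vector $M=(M_T(A))$, indexed by the dyadic intervals with $|A|\ge\ell^{-1/3}$.

Let $V$ be its predictable covariance matrix, and put

$$\Sigma_0(A,A')=\ell\int_{A\cap A'}\sigma^2p,\qquad\Sigma=(1+\ell^{-1/20})\Sigma_0.$$

Let $A_0$ range over the shortest intervals in the family. They are disjoint, so for any vector $v$,

$$v'Vv\le\sum_{A_0}\Big(\sum_{A\supset A_0}v_A\Big)^2\sum_{t\le T}E_{t-1}g_t(A_0)^2 .$$

Since $\ell|A_0|\asymp\ell^{2/3}$, (7) shows that $V\preceq\Sigma$ outside a negligible event. We enforce this inequality by stopping the martingale just before it would fail, which is possible because the covariance is predictable. On $\{L_T=\ell\}$, (7) and (9) also give

$$(\Sigma-V)(A,A)\prec\ell^{19/20}|A|+\ell|A|^2+\ell^{3/5}. \tag{13}$$

Each observation belongs to $O(\log\ell)$ intervals of the family. By (9), the third moments of the increments of $M$ therefore sum to $O(\ell\log^3\ell)$. Apply Lemma 2 with $\delta=\ell^{1/3+\kappa}$, and take a maximal coupling. We obtain a Brownian motion $W$ and standard Gaussian vectors $N_3,N_4$ such that, with probability $1-O(\ell^{-2\kappa})$,

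$$M+(\Sigma-V)^{1/2}N_1+\delta N_2=\Big(\sqrt\ell\int_A\sigma\sqrt p\,dW\Big)_A+\ell^{-1/40}\Sigma_0^{1/2}N_3+\delta N_4 .$$

By (13) and Gaussian tail bounds, coordinate $A$ of each of the four auxiliary terms is

$$\prec\ell^{1/3+\kappa}+\ell^{-1/40}\sqrt{\ell|A|}+|A|\sqrt\ell .$$

Combining this with (12) and summing over the dyadic pieces proves (3). Q.E.D.

For a compactly supported $\phi$ of bounded variation, define

$$G_h^\phi(y)=\frac1{\sqrt{hK_2}}\int\phi\Big(\frac{v-y}h\Big)dW(v)=-\frac1{\sqrt{hK_2}}\int W(y+hv)\,d\phi(v).$$

Let $\mathcal J=[\ell^{-a}/2,\ell^{-1/7}]$ and $\lambda_h=\sqrt{2\log(1/h)}$. Outside a negligible event,

$$|W(v)-W(v')|\le(|v-v'|+1/\ell)^{1/2}\log\ell\qquad\text{for all }v,v'\in I. \tag{14}$$

Suppose that $h\in\mathcal J$, $1/(\ell h)\le\rho\le1/2$, $|y-y'|\le\rho h$ and $|h'/h-1|\le\rho$. For $y$ in a fixed compact subset of the interior of $I$, (14) gives

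$$|G_h^\phi(y)|\le C\log\ell,\qquad|G_h^\phi(y)-G_{h'}^\phi(y')|\le C\rho^{1/2}\log\ell. \tag{15}$$

**Lemma 3.** *Let $\int\phi^2=K_2$, $0<\eta<1/2$ and $1\le r<\infty$. Take at most $(\log\ell)^3$ nonrandom Borel sets $Q\subset\mathcal D$, each of measure at least $(\log\ell)^{-3}$. With probability at least $1-C\ell^{-\eta/7}$, for all $h\in\mathcal J$, all these $Q$ and all $z\in\mathbb R$,*

$$\sup_{\mathcal D}|G_h^\phi|\le(1+2\eta)\lambda_h,\qquad\sup_Q(\pm G_h^\phi)\ge(1-2\eta)\lambda_h, \tag{16}$$

$$\big|\,\|z+G_h^\phi\|_{r,Q}-(E|z+N|^r)^{1/r}\big|\le\eta(1+|z|). \tag{17}$$

**Proof.** Use (15) with $\rho=(\log\ell)^{-3}$. At a cost of $o(1)$, we may restrict $h$ to a geometric grid of $O(\log^4\ell)$ points. For the upper bound in (16), we may also restrict $y$ to a grid of mesh $\rho h$.

Each $G_h^\phi(y)$ is standard normal. The probability that some grid value exceeds $(1+\eta)\lambda_h$ in modulus is thus $O(\ell^{-2\eta/7}\log^7\ell)$.

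Values at points more than $Ch$ apart are independent, and $Q$ contains at least $|Q|/(C'h)$ such points. The probability that all these values are below $(1-\eta)\lambda_h$ is at most $\exp\{-|Q|h^{-\eta}/(C\lambda_h)\}$, which is negligible. The same holds for $-G_h^\phi$. This proves (16).

For fixed $z$, the finite range of dependence shows that $\|z+G_h^\phi\|_{r,Q}^r$ has variance $O(h/|Q|)$. Its mean is $E|z+N|^r$. Both terms in (17) are 1-Lipschitz in $z$. Chebyshev's inequality on a finite grid of $z$ therefore gives (17) for $|z|\le C/\eta$, except with probability $O(\ell^{-1/7}\log^{10}\ell)$. For larger $|z|$, the case $z=0$ shows that both terms are within a constant of $|z|$, and (17) follows. Q.E.D.

**Proof of Theorem 3.** Fix $\eta\in(0,1/2)$, and then $0<\kappa\le\min\{1/20,(1/3-a)/3,\eta/14\}$. We work on the event where (2), (3) and (14) hold, with $n$ as in Theorem 1 or 2. All remainders below are nonrandom, and uniform in $n$, in $h$, and in $y$ in a fixed small neighborhood of $\mathcal D$.

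*Step 1: the estimation error.* Let $h\in\mathcal J$. For $|A|\le Ch$, the right side of (3) is $O(\ell^{-\kappa/4}\sqrt{\ell h})$. A compactly supported function of bounded variation is a signed mixture of indicators of intervals, with total weight bounded by a multiple of its variation. So (2) and (3) extend to kernel sums:

$$\sum_tK\Big(\frac{X_t-y}h\Big)=\ell hp(y)\big(1+O(\ell^{-\kappa})\big),$$

$$\sum_tK\Big(\frac{X_t-y}h\Big)u_t=\sigma(y)\sqrt{\ell hK_2p(y)}\,\big(G_h^K(y)+o(1)\big).$$

In the second line we replaced $\sigma\sqrt p$ by its value at $y$. By (14) and integration by parts, this changes the Wiener integral by $O(h^{3/2}\log\ell)$.

The function $v\mapsto K((v-y)/h)(f(v)-f(y))$ has variation $O(h)$. By (2), its sum over the sample equals

$$L_nh\int K(v)\big(f(y+hv)-f(y)\big)p(y+hv)\,dv+O(h\ell^{1/2+\kappa/4}).$$

The remainder is $o(\sqrt{\ell h})$.

For $|v|\le1$ let $\chi(v)=2\mu_2^{-1}\int_{|v|}^1(z-|v|)K(z)\,dz$, and let $\chi=0$ elsewhere. This is a Lipschitz probability density. Write $B_h^\chi(y)=\int\chi(v)B(y+hv)\,dv$. By Taylor's formula with integral remainder, and the continuity of $f'p'/p$, the integral in the last display is $h^2p(y)(B_h^\chi(y)+o(1))$. Hence

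$$\hat f_h-f=h^2B_h^\chi+\frac{s\,G_h^K}{\sqrt{\ell h}}+o\big(h^2+(\ell h)^{-1/2}\big). \tag{18}$$

*Step 2: the residual moment.* The quantity $\hat m_h(y)$ is the average of $(\hat f_h-f)(X_t)-u_t$ over the observations in $[y-ch,y+ch]$. As in Step 1, the average of the $u_t$ is $(\ell h)^{-1/2}(s(y)G_h^w(y)+o(1))$.

By (2), the distribution function of these observations is within $O(\ell^{-\kappa})$ of the uniform one on the window. The two quantile functions thus differ by $O(h\ell^{-\kappa})$. The function $B_h^\chi$ has Lipschitz constant $O(1/h)$, and $G_h^K$ obeys (15). In averaging (18), we may therefore replace the empirical average by the uniform average, and $s(X_t)$ by $s(y)$. This gives

$$\hat m_h=h^2B_h^{\chi*w}+\frac{s\,G_h^{K*w-w}}{\sqrt{\ell h}}+o\big(h^2+(\ell h)^{-1/2}\big). \tag{19}$$

By (4), the expansions (18) and (19) have the same form. In each, $B$ is smoothed by a bounded, compactly supported probability density, and the Gaussian field has unit variance.

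Now let $\ell^{-1/7}<h\le\varsigma(\ell)$. By (3) and (14), the sums of errors over intervals are $O(\ell^{1/2+\kappa/4})$. The stochastic terms in Steps 1 and 2 are then $O(\ell^{-1/2+\kappa/4}/h)=o(h^2)$. The relative errors in the denominators are $o(1)$, and the quantile functions differ by $o(h)$. So (18) and (19) hold with the Gaussian terms deleted and remainder $o(h^2)$. The noise term in $\Psi_{r,D}(h)$ is also $o(h^2)$. For these $h$, Step 3 is to be read with all noise terms deleted.

*Step 3: the norms.* Denote the leading part of either expansion by

$$R_h=h^2B_h+(\ell h)^{-1/2}sG_h.$$

Put $\Theta_h=h^2+(\ell h)^{-1/2}$ if $r<\infty$, and $\Theta_h=h^2+\lambda_h(\ell h)^{-1/2}$ if $r=\infty$. We have $E|z+N|^r\ge\max(|z|^r,E|N|^r)$. The nondegeneracy of $B$ thus gives $\Psi_{r,D}(h)\asymp\Theta_h$. It suffices to prove

$$\big|\,\|R_h\|_{r,D}-\Psi_{r,D}(h)\big|\le(C\eta+o(1))\Theta_h, \tag{20}$$

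with $C$ independent of $\eta$.

For part (a), apply Lemma 3 to a partition of $\mathcal D$ into equal cells of length about $(\log\ell)^{-2}$. Here $B_h\to B$ uniformly, and $B$ and $s$ are constant on each cell up to $o(1)$.

If $r<\infty$, (17) gives (20) on each cell. Minkowski's inequality extends it to unions of cells. The two cells cut by the endpoints of $D$ have relative weight $O(1/\log\ell)$ and norm $O(\Theta_h)$, so they contribute $o(\Theta_h)$.

If $r=\infty$, the first part of (16) gives the upper bound. For the lower bound, note that every point of $D$ is within $O(\log^{-2}\ell)$ of a cell contained in $D$. Apply the second part of (16) to that cell, with the sign of $B$ at the given point.

For part (b), $B$ is bounded, and $B_h\to B$ at its Lebesgue points. Partition $\mathcal D$, up to a null set, into finitely many sets of positive measure on each of which $B$ and $s$ vary by at most $\eta$.

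If $r<\infty$, then $B_h\to B$ in $L^r$, and (17) on these sets gives (20).

If $r=\infty$, use Egorov's theorem to choose in each set a subset of positive measure on which $B_h\to B$ uniformly. The second part of (16) on these subsets gives the lower bound. For the upper bound, recall that $B_h(y)$ is an average of $B$ over points within $O(h)$ of $y$. Since $s$ is continuous, and $B$ is continuous at the endpoints, for all $b_1,b_2\ge0$ we have

$$\sup_{\mathcal D}(b_1|B_h|+b_2s)\le\operatorname*{ess\,sup}_{\mathcal D}(b_1|B|+b_2s)+o(1)(b_1+b_2).$$

The first part of (16) completes the proof of (20).

*Step 4: the random sample size.* Let $\ell_{i+1}=\ell_i+\lceil\ell_i^{1-\kappa}\rceil$, so that $\ell_i\asymp i^{1/\kappa}$. The exceptional event at $\ell=\ell_i$ has probability $O(\ell_i^{-2\kappa})=O(i^{-2})$.

Under Assumption 2 or 3, $L_n\to\infty$ almost surely. By the Borel–Cantelli lemma, the ratios in (5) are eventually within $C\eta$ of one, uniformly.

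Under Assumption 4, the same is true for those $n$ with $n^{1-H}\le\ell_i\log\ell_i$, where $\ell_i\le L_n<\ell_{i+1}$. By Assumption 4(iv), this holds with probability tending to one.

Since $\eta$ is arbitrary, the theorem follows. Q.E.D.

**Proof of Theorem 4.** Write $\theta=h/h_n^*(x)$. By Theorem 3(a) and the continuity of $B$ and $s$,

$$\|\hat m_h\|_{2,D_n(x)}^2=(1+o(1))\,h_n^*(x)^4B(x)^2\,(\theta^4+4/\theta),$$

uniformly in $h\in\mathcal H_n$ and in $x$ with $|B(x)|\ge\varepsilon$. The function $\theta^4+4/\theta$ has a unique minimum at $1$ and diverges at $0$ and $\infty$. Since $h_n^*(x)\in\mathcal H_n$ for large $L_n$, the claim follows. Q.E.D.

**Proof of Theorem 5.** By Theorem 3(b), the ratio of the criterion to the error tends to one uniformly on $\mathcal H_n$. This gives the first claim.

For the second, write $h=\theta(\log L_n/L_n)^{1/5}$. The ratio $\Psi_{\infty,\mathcal D}(h)/(\log L_n/L_n)^{2/5}$ converges, locally uniformly in $\theta$, to the function in the statement. It is at least $\theta^2/C$ for $\theta\ge1$, and at least $\theta^{-1/2}/C$ for $\theta\le1$. As a function of $\log\theta$, the limit is a supremum of functions whose second derivatives are bounded below by a positive constant on each compact set. It is therefore strictly convex and has a unique minimizer, to which the selected $\theta$ converges. Q.E.D.

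**Proof of Theorem 6.** We hide a narrow bump at an unknown location, as in minimax testing (Ingster and Suslina (2003)), and then apply Baire's theorem.

The model satisfies Assumption 4, with $s$ constant and $B=\mu_2f''/2$. Let $\varepsilon,\delta>0$ be small constants depending only on $K$ and $I$. Put $\ell=\sqrt n$ and

$$F_n=\{\ell\le L_n\le(1+\varepsilon)\ell\}.$$

Since $L_n/\sqrt n$ has a half-normal limit, $P(F_n)$ tends to a positive number, which we call $3\pi_0$. Let $E_n(f)$ be the intersection of $F_n$ with the event in the theorem. For large $k$, define

$$O_k=\{f\in\mathcal S_\omega:\ P_f(E_n(f))>\pi_0\text{ for some }n\ge k\}.$$

For fixed $n$, $P_f$ is continuous in $f$ in total variation. For fixed data, both sides of the strict inequality defining $E_n(f)$ are continuous in $f$. By Fatou's lemma, $O_k$ is open. As $\mathcal S_\omega$ is complete, it remains to show that $O_k$ is dense.

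Take one of the smooth functions $f_0$ used to define $\mathcal S_\omega$, and put $b=\sup_{\mathcal D}|B|>0$. There is an interval $J$ in the middle third of $\mathcal D$ on which $B\ge(1-\varepsilon)b$, or else one on which $B\le-(1-\varepsilon)b$. We treat the first case. In the second, reverse the sign of the bumps below.

Define $h_0$ by

$$s\sqrt{\frac{2\log\ell}{5\ell h_0}}=4bh_0^2 .$$

Write $\theta=h/h_0$ and $\tilde\theta=\tilde h_n/h_0$, and measure errors in units of $bh_0^2$. We work on $F_n$, discarding events of probability $o(1)$. In particular, the design counts obey (2) up to a constant factor.

Under $f_0$, Theorem 3 shows that the sup-norm error is at most $5+o_p(1)$ at $\theta=1$, and at most $8.0625+o_p(1)$ at $\theta=1/4$. Uniformly in $\theta\le0.7$, it is at least

$$0.7^2+4/\sqrt{0.7}-C\varepsilon-o_p(1)\ge5.27-C\varepsilon-o_p(1).$$

For small $\varepsilon$, it follows that

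$$P_{f_0}(E_n(f_0))\ge P_{f_0}(F_n,\ \tilde\theta\le0.7)-o(1). \tag{21}$$

Let $\Lambda$ be smooth and supported in $[-1,1]$, with $0\le\Lambda\le\Lambda(0)=1$. Choose $M\asymp1/h_0$ points $y_i$ in the middle half of $J$, spaced $2h_0$ apart. Put

$$f_i(y)=f_0(y)-8bh_0^2\,\Lambda\Big(\frac{y-y_i}{\delta h_0}\Big).$$

The second derivative of $f_i-f_0$ is bounded in $n$, while the function and its first derivative tend to zero uniformly. Because $\omega(v)/v\to\infty$, we have $\max_i\|f_i-f_0\|_\omega\to0$.

Each bump covers at most $C\delta\ell h_0$ observations. So, for $\theta\ge1/4$, replacing $f_0$ by $f_i$ in (1) changes $\hat f_h$ by at most $C\delta$ units.

Next, condition on the design, order the errors by $X_t$, and apply Doob's inequality on each dyadic range of $h$. Since $K$ has bounded variation, the noise part of $\hat f_h(y)$ is $O_p((\ell h_0)^{-1/2})$, uniformly over $\theta\ge1/4$ and $|y-y_i|\le h_0$. This is $o_p(1)$ units, with a probability bound that does not depend on $i$.

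Combine these facts with the bias calculation in Step 1 above. Under $f_i$, the error at $y_i$ is at least $8.49-C(\varepsilon+\delta)-o_p(1)$, uniformly in $\theta\ge0.7$. At $\theta=1/4$, the error is at most $8.0625+C\delta+o_p(1)$ everywhere on $\mathcal D$. Off the bump, this follows from the bound under $f_0$. On the bump, the bias is at most $1/16+o(1)$, the height is at most $8$, and the noise is $o_p(1)$. Since $8.49/8.0625>1.05$, small $\varepsilon$ and $\delta$ give, uniformly in $i$,

$$P_{f_i}(E_n(f_i))\ge P_{f_i}(F_n,\ \tilde\theta>0.7)-o(1). \tag{22}$$

Finally, the bumps have disjoint supports, and

$$\sum_t(f_i-f_0)(X_t)^2\le C\delta b^2\ell h_0^5\le C'\delta\log\ell,$$

with $C'$ independent of $f_0$. Given the design, the $\chi^2$ divergence of $M^{-1}\sum_iP_{f_i}$ from $P_{f_0}$ is thus at most $\ell^{C'\delta}/M$. Since $M\asymp(\ell/\log\ell)^{1/5}$, this tends to zero when $C'\delta<1/5$.

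Adding (21) to the average of (22) now gives

$$P_{f_0}(E_n(f_0))+\frac1M\sum_{i=1}^MP_{f_i}(E_n(f_i))\ge3\pi_0-o(1).$$

For all large $n$, therefore, $f_0$ or one of the $f_i$ belongs to $O_k$. Hence $O_k$ is dense, and $\bigcap_kO_k$ is the required set. Q.E.D.
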